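# Pay for Each Factor Once: The Minimax Risk of Rank-1 Periodic Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

What does an unknown seasonal shape cost a forecaster? In the rank-1 model of Honda (2026), each of $n$ cycles of length $P$ is a level times a fixed shape $S$, plus noise. For a Hölder(2) level and a known shape, Honda bounds the next-cycle mean squared error by $O(P\|S\|^2n^{-4/5})$. With an estimated shape, the bound gains a term that does not decay in $n$.

We determine the minimax risk $R$ when both factors are unknown. Let $R_{\rm lev}$ and $R_{\rm sh}$ be the minimax risks when only the level, or only the shape, is unknown. Under Gaussian noise, for every convex class of levels containing zero and every closed convex class of shapes,
$$\max\{\sqrt{R_{\rm lev}},\sqrt{R_{\rm sh}}\}\le\sqrt R\le\sqrt{R_{\rm lev}}+C\sqrt{R_{\rm sh}},$$
where $C$ is universal. For Hölder levels and sub-Gaussian noise we compute the rate in all parameters and attain it in nearly linear time. At smoothness 2 with an unrestricted shape, it is $n^{-4/5}+P/n$ if the level has a positive floor, and $P^{3/5}n^{-4/5}+P/n$ if it does not.

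## 1 Introduction

How well can the next cycle of a rank-1 periodic series be forecast when neither factor is given? Two easier problems supply lower bounds: reveal the Shape, or reveal the Level. We show that on convex classes they also supply the upper bound.

**Starting point: a comparison of two strategies.** Theorem 1 of Honda (2026) takes the Shape as known. It bounds the error of phase-by-phase smoothing by $O(P\sigma^2n^{-4/5})$, and the error of smoothing the column sums by $O(P\|S\|^2\sigma^2n^{-4/5})$. It leaves open what other ways of pooling the phases can achieve. Theorem 2 of that paper estimates the Shape from $K$ cycles under a high signal-to-noise condition, and adds a term of order at least $P\sigma^2/K$.

**Obstacle: each factor is needed to learn the other.** The efficient average across phases uses the Shape as weights. The efficient average across cycles uses the Level. The set of rank-1 signals is not convex, and we allow signals too weak for the leading singular vector to be informative.

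**Observation: $O(\log P)$ fixed averages are enough.** Group the Levels by the sign and size of their next value. Convexity gives each group one weight vector that does as well, up to constants, as knowing the Level does in the worst case. The data can choose among these vectors at no logarithmic cost.

**Contributions.** (i) A separation theorem for general convex classes, with constant one on the known-Shape risk and no signal-to-noise condition (Section 4.1). (ii) The minimax rate for Hölder Levels of every order, with constants that depend only on the order, attained by a fast forecaster (Section 4.2). (iii) The threshold $P\asymp n^{1/5}$ below which an unknown Shape is asymptotically free, a lower bound for all linear pooling methods, and a counterexample to separation when either convexity assumption or the zero Level is dropped (Section 5).

## 2 A Rank-1 Forecast Contains Two Easier Problems

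We observe
$$M=Sx^\top+\varepsilon\in\mathbb R^{P\times n},\qquad P\ge2.$$
The Shape $S$ lies in a nonempty closed convex subset $\mathcal S$ of the probability simplex $\Delta\subset\mathbb R^P$. The Level is a pair $(x,a)\in\mathcal L\subset\mathbb R^n\times\mathbb R$ of past values and next value. The target is $aS$. Honda's model has $x_i=L(i/n)$ for $i=0,\dots,n-1$ and $a=L(1)$.

All norms are Euclidean. A vector $\xi$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\langle h,\xi\rangle}\le e^{\sigma^2\|h\|^2/2}$ for every $h$. *Sub-Gaussian noise* means that the columns of $\varepsilon$ are independent and $\sigma$-sub-Gaussian. *Gaussian noise* means i.i.d. $N(0,\sigma^2)$ entries. The forecaster knows $\sigma$, $\mathcal L$ and $\mathcal S$.

Under Gaussian noise, define
$$R=R(\mathcal L,\mathcal S)=\inf_{\hat\mu}\sup_{(x,a)\in\mathcal L,\ S\in\mathcal S}\mathbb E\|\hat\mu-aS\|^2,$$
$$R_{\rm lev}=\sup_{S\in\mathcal S}R(\mathcal L,\{S\}),\qquad R_{\rm sh}=\sup_{(x,a)\in\mathcal L}R(\{(x,a)\},\mathcal S).$$
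By Jensen's inequality, randomization does not lower these risks.

Call $f:[0,\infty)\to[0,P]$ a *profile* if $f$ is nondecreasing and $f(\lambda)/\lambda^2$ is nonincreasing. Every profile satisfies
$$\frac{f(\lambda)}{\lambda^2}\le\gamma^{-2}\frac{f(\Lambda)}{\Lambda^2}\qquad\text{whenever }\lambda\ge\gamma\Lambda>0,\ \ 0<\gamma\le1.\tag{1}$$

**Proposition 1 (The Shape cost is an effective dimension).** *Let $d(\lambda)$ be the minimax risk for estimating $\theta\in\lambda\mathcal S$ from $N(\theta,I_P)$. Then $d$ is a profile, and for $x\neq0$,*
$$R(\{(x,a)\},\mathcal S)=\frac{\sigma^2a^2}{\|x\|^2}\,d(\|x\|/\sigma).\tag{2}$$

*Proof.* The observation itself has risk $P$. If $\lambda'<\lambda$ and $S_0\in\mathcal S$, then $\lambda'\mathcal S+(\lambda-\lambda')S_0\subset\lambda\mathcal S$, so $d$ is nondecreasing. The ratio $d(\lambda)/\lambda^2$ is the minimax risk on $\mathcal S$ at noise level $1/\lambda$. It is nonincreasing because an estimator can add noise to its data. When $x$ is known, $Mx/\|x\|\sim N(\|x\|S,\sigma^2I)$ is sufficient, which gives (2). ∎

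## 3 Method: Find the Direction, Then Forecast Along It

The forecast is $\hat\mu=T\hat u$, where $\hat u$ is a unit vector and $T$ is a scalar. Write $\sin(z,z')$ for the sine of the angle between the lines through $z$ and $z'$. It is a metric on lines, since it equals the operator norm of the difference of their projectors. By Pythagoras,
$$\|\hat\mu-aS\|^2=\big(T-a\langle\hat u,S\rangle\big)^2+\mathrm{Dir},\qquad \mathrm{Dir}:=a^2\|S\|^2\sin^2(\hat u,S).\tag{3}$$
In this section we rescale so that $\sigma=1$.

### 3.1 Average the Cycles and Denoise

Fix unit vectors $v_1,\dots,v_K\in\mathbb R^n$, called *pilots*. Then $Mv_k$ equals $\lambda_kS$ plus 1-sub-Gaussian noise, where $\lambda_k=\langle v_k,x\rangle$ is unknown.

For a profile $f$, an *$f$-denoiser* is a map $\Pi:\mathbb R^P\to\mathbb R^P$ such that
$$\Pr\Big(\|\Pi(\lambda S+\xi)-\lambda S\|^2>C_0^2\big(1+f(|\lambda|)+t\big)\Big)\le e^{-t}\tag{4}$$
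for all $\lambda\in\mathbb R$, $S\in\mathcal S$, $t\ge0$ and 1-sub-Gaussian $\xi$. Here $C_0$ is a numerical constant, large enough for the two constructions in Appendix B. Put $z_k=\Pi(Mv_k)$.

### 3.2 Select One Direction

Discard the $z_k$ that vanish. For the others set $r_k=\|z_k\|$ and $\pi_k=C_0\sqrt k/r_k$. Let $\hat k$ minimize
$$G(k)=2\pi_k+\max_{l:\ r_l\ge r_k}\big\{\sin(z_k,z_l)-\pi_l\big\}.\tag{5}$$
Take $\hat u=\pm z_{\hat k}/r_{\hat k}$, with the sign chosen so that $\langle\hat u,\mathbf 1\rangle\ge0$. If every $z_k$ vanishes, take the direction of a fixed element of $\mathcal S$. Rule (5) is a comparison rule in the style of Goldenshluger and Lepski (2008), with candidates ordered by observed strength.

### 3.3 Forecast One Scalar Series

Projecting data independent of $\hat u$ onto $\hat u$ gives a scalar series with mean $\langle\hat u,S\rangle x$ and noise level 1. Any scalar forecaster can then supply $T$. For example, let $w$ be supported on cycles that no pilot uses, and put $T=\hat u^\top Mw$. Conditioning on $\hat u$ in (3) gives
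$$\mathbb E\|\hat\mu-aS\|^2\le\|S\|^2\big(\langle w,x\rangle-a\big)^2+\|w\|^2+\mathbb E\,\mathrm{Dir}.\tag{6}$$

## 4 Why the Two Costs Separate

The first term of (3) is a known-Shape error. This section shows that the second costs no more, up to a constant, than the known-Level problem.

### 4.1 Convexity Turns One Joint Problem into Two

**Theorem 1 (Separation of Level and Shape).** *There is a universal constant $C$ with the following property. For all $n,P,\sigma$, every convex $\mathcal L$ containing $0$, and every nonempty closed convex $\mathcal S\subset\Delta$,*
$$\max\{\sqrt{R_{\rm lev}},\sqrt{R_{\rm sh}}\}\ \le\ \sqrt R\ \le\ \sqrt{R_{\rm lev}}+C\sqrt{R_{\rm sh}}.$$
*In particular, $R$ is within universal factors of $R_{\rm lev}+R_{\rm sh}$, and $R/R_{\rm lev}\to1$ along any sequence of problems with $R_{\rm sh}/R_{\rm lev}\to0$.*

**Scope.** The three risks are taken over all forecasters, linear or not. Admissible Level classes include Hölder, Sobolev and total-variation balls, with or without monotonicity, and $a$ may be the Level at any horizon. Shapes may be restricted by floors, smoothness bounds, or a given set of harmonics. The forecaster for a general $\mathcal S$ searches over nets, and we do not claim that it is fast.

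*Proof sketch.* Put $\delta^2=26R_{\rm sh}$. For small $|a|$, any direction from $\mathcal S$ is good enough. For larger $|a|$, (2) gives a lower bound on $\|x\|/|a|$, which we round to one of $O(\log P)$ dyadic values. For each value and each sign of $a$, the vectors $x/|a|$ form a convex set. Its nearest point to the origin gives a pilot. The selection penalty grows linearly with the pilot's index while the effective dimension grows geometrically, so $\mathbb E\,\mathrm{Dir}=O(\delta^2)$. The projected series follows a shrunken copy of the Level, which still lies in $\mathcal L$. The known-Shape minimax forecaster therefore applies unchanged. Appendix D has the full proof.

### 4.2 Hölder Levels Have an Explicit Rate

Let $\beta,H>0$ and $p=\lceil\beta\rceil$. The class $\mathcal H(\beta,H)$ consists of the functions on $[0,1]$ with
$$|L^{(p-1)}(t)-L^{(p-1)}(t')|\le H|t-t'|^{\beta-p+1}.$$
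Fix a finite floor $L_-\ge0$, a positive ceiling $L_+\in[L_-,\infty]$, and $c\in[1/P,1]$. Set
$$\mathcal L_{L_-,L_+}=\{L\in\mathcal H(\beta,H):L_-\le L\le L_+\},\qquad\mathcal S_c=\{S\in\Delta:\|S\|^2\le c\}.$$

Write $b_m=H(m/n)^\beta$. For $a>0$, let $m(a)$ be the largest $m\in\{1,\dots,n\}$ with $b_m\le a$, or $1$ if there is none. Put $\rho^2=c-1/P$ and
$$\Lambda_a^2=nL_-^2+m(a)a^2,\qquad\varphi(\lambda)=\min\Big\{\rho^2\lambda^2,\ \lambda\sqrt{\log(e+P/\lambda)},\ P\Big\},$$
with $\varphi(0)=0$. Here $\Lambda_a^2$ measures how little energy a Level ending at $a$ can have, and $\varphi$ plays the role of $d$.

**Theorem 2 (Minimax rate in all parameters).** *Let $n\ge4p$, and define*
$$V_{\rm lev}=\min\Big\{c(L_+-L_-)^2,\ \min_{1\le m\le n}\Big(cb_m^2+\frac{\sigma^2}m\Big)\Big\},\qquad V_{\rm sh}=\sup_{\substack{0<a<\infty\\ L_-\le a\le L_+}}\frac{\sigma^2a^2}{\Lambda_a^2}\,\varphi\Big(\frac{\Lambda_a}\sigma\Big).$$
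*Then, with constants depending only on $\beta$,*
$$R(\mathcal L_{L_-,L_+},\mathcal S_c)\asymp V_{\rm lev}+V_{\rm sh}.$$
*For a known Shape $S$, the minimax risk is $\asymp V_{\rm lev}$ with $c=\|S\|^2$.*

*The upper bounds hold under sub-Gaussian noise. Once its weights are fixed, the forecaster uses $O(nP\log P+P\log^2P)$ operations. If $L_-=0$ and $L_+=\infty$, the same conclusions hold without the constraint $L\ge0$.*

*Proof sketch.* The pilots use the cycles at even lags. They are one flat average and $O(\log P)$ extrapolation windows of geometrically growing length. The weights $w$ use the odd lags, and the denoiser needs only one sort. For the lower bounds, a short bump at the end of the sample hides the Level, and a Level that stays at its floor as long as possible hides the Shape. Appendix E has the full proof.

## 5 Consequences

In Sections 5.1–5.3 we take $\beta=2$, as Honda does. Constants may depend on $H,\sigma,L_-,L_+$, but not on $n$, $P$ or $S$. All proofs are in Appendix F.

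### 5.1 RQ1: How Far Was the Earlier Bound from Optimal?

**Corollary 1 (Rates at smoothness 2).** *For $n\ge8$, the minimax risk has the following order.*

| Shape | Level in $\mathcal H(2,H)$ | Minimax risk |
|---|---|---|
| known | no floor or ceiling | $\lVert S\rVert^{2/5}n^{-4/5}+1/n$ |
| unknown in $\Delta$ | no floor or ceiling | $P^{3/5}n^{-4/5}+P/n$ |
| unknown in $\Delta$ | $L_->0$, $L_+=\infty$ | $n^{-4/5}+P/n$ |
| unknown in $\Delta$ | $0<L_-<L_+<\infty$ | $n^{-4/5}+\min\{P/n,\ \sqrt{\log(e+P/\sqrt n)/n},\ 1\}$ |

The first row is the setting of Honda's Theorem 1. The coefficient of $n^{-4/5}$ improves by the factor $P\|S\|^{8/5}$, which lies between $P^{1/5}$ and $P$. The next two rows show that a floor on the Level is worth a factor $P^{3/5}$ in that coefficient.

In every row the risk tends to zero for fixed $P$. So the term of order $P\sigma^2/K$ in the minimax bracket of Honda's Theorem 3 is not a lower bound for forecasters that may learn the Shape from every cycle.

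### 5.2 RQ2: When Is the Shape Free?

**Corollary 2 (The threshold is $P\asymp n^{1/5}$).** *Let $n\ge8$, $\mathcal S=\Delta$ and $\mathcal L=\{L\in\mathcal H(2,H):\min L\ge\frac12\max L\}$. Then*
$$\max\Big\{1,\frac{P}{Cn^{1/5}}\Big\}\le\frac R{R_{\rm lev}}\le\Big(1+C\sqrt{P/n^{1/5}}\Big)^2.$$

For $P=o(n^{1/5})$, not knowing the Shape leaves even the leading constant of the minimax risk unchanged. For $P/n^{1/5}\to\infty$ it changes the rate.

### 5.3 RQ3: Can Linear Pooling Reach the Optimum?

**Proposition 2 (Linear pooling and column sums lose a power of $P$).** *Take Gaussian noise, $n\ge8$ and $\mathcal L=\mathcal L_{L_-,L_+}$ with $L_-<L_+$.*

*(a) Every forecast that is affine in $M$ has worst-case risk $\gtrsim\min\{1,(P/n)^{4/5}\}$ over $\mathcal L\times\Delta$.*

*(b) For known $S$, every forecast $\hat aS$ with $\hat a$ a function of the column sums has worst-case risk $\gtrsim\|S\|^2\min\{1,(P/n)^{4/5}\}$ over $\mathcal L$.*

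Part (a) covers joint Gaussian-process regression with any fixed kernel, one of the methods left open in Honda's Theorem 1. With a positive floor and $P\le n^{1/5}$, all such methods lose a factor $P^{4/5}$. By part (b), column sums lose a factor $(P\|S\|^2)^{4/5}$ for large $n$, however they are smoothed.

### 5.4 RQ4: When Does Separation Fail?

**Proposition 3 (Three hypotheses that cannot be dropped).** *The ratio $R/(R_{\rm lev}+R_{\rm sh})$ is unbounded if any one of the following is removed from Theorem 1: convexity of $\mathcal L$, convexity of $\mathcal S$, or $0\in\mathcal L$.*

## 6 Related Work

The closest work is Honda (2026), which supplies the model and the question. Niu et al. (2026) study an additive seasonal random walk. They show that its optimal forecast combines Kalman weights for the level with uniform weights for the shape. That problem is linear, whereas Proposition 2 shows that the multiplicative one needs nonlinear forecasts.

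Each one-factor problem has a general theory. Donoho (1994) characterizes the minimax risk of a linear functional on a convex class, which covers $R_{\rm lev}$. Neykov (2022), building on Le Cam (1973) and Birgé (1983), characterizes the minimax risk of a convex-constrained Gaussian mean, which covers $d$. The function $\varphi$ is a simplex version of the $\ell_1$-ball rate of Donoho and Johnstone (1994) and Birgé and Massart (2001). The known-Shape row of Corollary 1 is the classical pointwise rate (Tsybakov, 2009) after projection onto $S$. Our contribution is the joint problem.

Low-rank estimation has mostly treated other targets. Cai and Zhang (2018) and Cai, Li and Ma (2021) estimate singular subspaces at a prescribed signal strength, with the second factor unconstrained. Ma, Cai and Li (2021) estimate extreme columns of a permuted monotone matrix that is close to rank one. Alquier and Marie (2019) estimate a whole matrix with smooth or periodic factors. Zhou (2018) gives pointwise rates, up to logarithms, for smooth low-rank matrix functions whose singular subspaces may move in time.

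Several of our tools are borrowed: estimation over nets (Le Cam, 1973; Birgé, 1983), penalized projection (Birgé and Massart, 2001), pairwise comparison (Goldenshluger and Lepski, 2008), and splitting Gaussian data by added noise (Nemirovski, 2000). Using the nearest point of a convex set as a filter is classical in minimax detection (Burnashev, 1979).

## 7 Conclusion

On convex classes that allow a zero Level, rank-1 forecasting costs the known-Shape risk plus the known-Level risk, up to universal constants. When the second is negligible, the first is attained with constant one. We do not know whether $C=1$ is possible in Theorem 1. Our results assume a fixed Shape and known classes, so they do not settle how many cycles to use on real series whose Shape drifts.

## References

- P. Alquier and N. Marie (2019). Matrix factorization for multivariate time series analysis. arXiv:1903.05589.
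- L. Birgé (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- L. Birgé and P. Massart (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.
- M. V. Burnashev (1979). On the minimax detection of an inaccurately known signal in a white Gaussian noise background. *Theory Probab. Appl.* 24.
- T. T. Cai, H. Li and R. Ma (2021). Optimal structured principal subspace estimation: metric entropy and minimax rates. *J. Mach. Learn. Res.* 22. arXiv:2002.07624.
- T. T. Cai and A. Zhang (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46.
- D. L. Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- D. L. Donoho and I. M. Johnstone (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99.
- A. Goldenshluger and O. Lepski (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14.
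- T. Honda (2026). Don't learn the shape: forecasting periodic time series by rank-1 decomposition. arXiv:2605.07222.
- L. Le Cam (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.
- R. Ma, T. T. Cai and H. Li (2021). Optimal estimation of bacterial growth rates based on a permuted monotone matrix. *Biometrika* 108.
- A. Nemirovski (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* 1738.
- M. Neykov (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.
- Y. Niu, J. Deng, J. Guo, H. Wang, X. Zhu and Y. Tong (2026). PhaseFormer+: a unified phase-aligned view of periodicity and trend for efficient time-series forecasting. arXiv:2612.21699.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- F. Zhou (2018). Nonparametric estimation of low rank matrix valued function. arXiv:1802.06292.

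## Appendix A: A Testing Bound

In all appendices we rescale the Level so that $\sigma=1$. A set is $\eta$-separated if its points are at mutual distance at least $\eta$. The following bound is standard.

**Lemma 1.** *Let $\theta_1,\dots,\theta_N$ lie in a ball of radius $r$, and let $\mu_1,\dots,\mu_N$ be $\eta$-separated. With $\mathbb P_i=N(\theta_i,\tau^2I)$, every estimator satisfies*
$$\frac1N\sum_i\mathbb E_i\|\hat\mu-\mu_i\|^2\ge\frac{\eta^2}4\Big(1-N^{-1/2}e^{r^2/(2\tau^2)}\Big).$$
*In particular, two means at distance at most $\tau$ force risk at least $\eta^2/25$.*

*Proof.* The events $A_i=\{\|\hat\mu-\mu_i\|<\eta/2\}$ are disjoint. Let $\mathbb P_0$ be the Gaussian law whose mean is the center of the ball. Cauchy–Schwarz gives $\mathbb P_i(A_i)\le e^{r^2/(2\tau^2)}\mathbb P_0(A_i)^{1/2}$ and $\sum_i\mathbb P_0(A_i)^{1/2}\le\sqrt N$. Outside $A_i$ the loss is at least $\eta^2/4$. For the last claim take $N=2$ and $r=\tau/2$. ∎

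## Appendix B: Two Denoisers

### B.1 Any Convex Shape Class

The function $d$ is defined at a known scale $\lambda$. The next lemma shows that it also controls the cone over all smaller scales.

**Lemma 2.** *Let $q\ge1$, $\eta^2\ge32q$ and $r\ge\eta$. An $\eta$-separated subset of*
$$\mathcal C(q)=\{\lambda S:\lambda\in\mathbb R,\ d(|\lambda|)\le q,\ S\in\mathcal S\}$$
*that lies in a ball of radius $r$ has at most $\exp(40qr^2/\eta^2)$ points.*

*Proof.* **One slice.** Suppose $d(t)\le q$ and that $N$ points of $t\mathcal S$ in the ball are $\eta/2$-separated. Put $\tau^2=\eta^2/(32q)\ge1$. The minimax risk on $t\mathcal S$ at noise level $\tau$ is $\tau^2d(t/\tau)\le\eta^2/32$. By Lemma 1 it is at least $\frac{\eta^2}{16}(1-N^{-1/2}e^{r^2/(2\tau^2)})$. Hence $N\le4\exp(32qr^2/\eta^2)$.

**Reduction to few slices.** Consider the points $y_i=t_iS_i$ of the given set with $t_i\ge0$. There are finitely many. Let $y_-$ and $y_+$ have the smallest and largest coefficients, $t_-$ and $t_+$. Put $Q=\lceil8r/\eta\rceil\le9r/\eta$.

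As $y$ runs over the segment $[y_-,y_+]$, convexity of $\mathcal S$ places $(1-1/Q)y_i+y/Q$ in $t\mathcal S$, where $t$ runs over a closed subinterval of $[t_-,t_+]$ of length $(t_+-t_-)/Q$. This subinterval contains one of the $Q$ values
$$t_-+l(t_+-t_-)/Q,\qquad 1\le l\le Q.$$
Move $y_i$ to the corresponding point. It stays in the ball and moves by at most $2r/Q\le\eta/4$.

The moved points are $\eta/2$-separated and lie in at most $Q$ slices, each with $d(t)\le q$. Negative coefficients are handled by symmetry. The total is at most $72(r/\eta)\exp(32qr^2/\eta^2)$, and $72s\le e^{8s^2}$ for $s\ge1$. ∎

**Lemma 3.** *There is a $d$-denoiser with values in $\{\lambda S:\lambda\in\mathbb R,\ S\in\mathcal S\}$.*

*Proof.* Put $J=\lceil\log_4P\rceil$. For $0\le j\le J$, let $\eta_j=2^{j+7}$ and let $\mathcal N_j$ be a maximal $\eta_j$-separated subset of $\mathcal C(4^j)$. Define $\Pi(y)=\hat z$, where $(\hat\jmath,\hat z)$ minimizes $\|y-z\|^2+\eta_j^2$ over $j$ and $z\in\mathcal N_j$. The nets are locally finite, so a minimizer exists. Break ties by a fixed enumeration.

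Let $\theta=\lambda S$ and $y=\theta+\xi$. Let $j_*$ be the least $j$ with $d(|\lambda|)\le4^j$, and write $\eta_*=\eta_{j_*}$. Then $\eta_*^2\le2^{16}(1+d(|\lambda|))$. Choose $z_*\in\mathcal N_{j_*}$ within $\eta_*$ of $\theta$, and set
$$F(j,z)=\|z-z_*\|^2+\eta_j^2,\qquad X=\sup_{j,\ z\in\mathcal N_j}\big\{\langle\xi,z-z_*\rangle-F(j,z)/8\big\}.$$

The number of $z\in\mathcal N_j$ with $F(j,z)\le t$ is zero for $t<\eta_j^2$. For $t\ge\eta_j^2$ it is at most $e^{t/256}$, by Lemma 2. Sub-Gaussianity gives
$$\mathbb Ee^{X/8}\le\sum_{j,z}e^{-F(j,z)/128}\le\sum_j\frac1{128}\int_{\eta_j^2}^\infty e^{-t/256}\,dt=\sum_j2e^{-64\cdot4^j}\le1.$$
So $\Pr(X>8t)\le e^{-t}$.

Comparing the minimizer with $(j_*,z_*)$ gives
$$\|\hat z-\theta\|^2+\eta_{\hat\jmath}^2\le2\eta_*^2+2\langle\xi,\hat z-z_*\rangle\le2\eta_*^2+2X+F(\hat\jmath,\hat z)/4.$$
Also $F(\hat\jmath,\hat z)\le2\|\hat z-\theta\|^2+2\eta_*^2+\eta_{\hat\jmath}^2$. Hence $\|\hat z-\theta\|^2\le5\eta_*^2+4X$, which proves (4). ∎

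### B.2 The Class $\mathcal S_c$

**Lemma 4.** *The function $\varphi$ is a profile. For $\mathcal S=\mathcal S_c$ we have $d\gtrsim\varphi$ with a universal constant, and there is a $\varphi$-denoiser computable in $O(P\log P)$ operations.*

*Proof.* Each of the three terms defining $\varphi$ has both monotonicity properties, so $\varphi$ is a profile. We use throughout that $\|S-\mathbf 1/P\|^2=\|S\|^2-1/P$ on $\Delta$.

**The denoiser.** Give each coordinate subspace $V$ of dimension $k\ge1$ the weight $\nu_V=k\log(eP/k)$. Give the line $\mathbb R\mathbf 1$ the weight $1$. Let $\hat z=\Pi(y)$ be the projection of $y$ onto the subspace $\hat V$ that minimizes $\mathrm{dist}(y,V)^2+64\nu_V$. One sort of the $|y_j|$ finds it.

Let $y=\theta+\xi$. Fix a subspace $V_*$ in the family, and let $z_*$ be the projection of $\theta$ onto it. Let $\chi_V$ be the norm of the projection of $\xi$ onto $V+\mathbb Rz_*$. If $g$ is an independent standard Gaussian vector on that space, then
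$$\mathbb Ee^{\chi_V^2/4}=\mathbb Ee^{\langle g,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}\le2^{(\dim V+1)/2}\le e^{\nu_V}.$$
Since $\binom Pk\le(eP/k)^k$, the variable $X=\max_V(\chi_V^2/4-4\nu_V)$ satisfies $\mathbb Ee^X\le e^{-3}+\sum_{k\ge1}e^{-2k}\le1$.

Minimality and the inequality $2\langle\xi,\hat z-z_*\rangle\le\frac14\|\hat z-z_*\|^2+4\chi_{\hat V}^2$ give
$$\|\hat z-\theta\|^2\le\|z_*-\theta\|^2+64\nu_{V_*}+\tfrac14\|\hat z-z_*\|^2+16X.$$
Hence $\|\hat z-\theta\|^2\le3\|z_*-\theta\|^2+128\nu_{V_*}+32X$.

Now take $\theta=\pm\lambda S$ with $\lambda\ge0$. The coordinates of $\theta$ outside its $k$ largest in absolute value have squared norm at most $\lambda^2/k$. So, with probability at least $1-e^{-t}$,
$$\|\hat z-\theta\|^2\lesssim t+\min\Big\{1+\rho^2\lambda^2,\ \ P,\ \ \min_{1\le k\le P}\big(\lambda^2/k+k\log(eP/k)\big)\Big\}.\tag{7}$$

**The lower bound.** For $1\le k\le P/2$, take $k$ disjoint blocks of $N=\lfloor P/k\rfloor\ge2$ coordinates. Choose one coordinate $j_l$ uniformly in each block, independently, and put
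$$S=(1-s)\mathbf 1/P+\frac sk\sum_{l=1}^ke_{j_l}.$$
This lies in $\mathcal S_c$ if $0\le s\le1$ and $s^2\le k\rho^2$. The spikes of $\lambda S$ have height $h=\lambda s/k$. If $h^2\le\frac12\log N$, Lemma 1 bounds the Bayes risk in each block below by $\frac{h^2}2(1-2^{-1/4})$. The blocks are independent, so their Bayes risks add. The largest admissible $s$ gives
$$d(\lambda)\gtrsim\min\big\{\rho^2\lambda^2,\ \lambda^2/k,\ k\log\lfloor P/k\rfloor\big\}.\tag{8}$$

**Choosing $k$.** Let $\lambda>0$ and $\ell=\log(e+P/\lambda)$. It remains to check that the minimum in (7) is $\lesssim1+\lambda\sqrt\ell$, and that (8) gives $d\gtrsim\varphi$.

- If $\lambda\ge P/4$, then $P\le4\lambda\sqrt\ell$. With $k=\lfloor P/2\rfloor$, (8) gives $d\gtrsim\min\{\rho^2\lambda^2,P\}$.
- If $\lambda<P/4$ and $\lambda^2\le\ell$, then $\rho^2\lambda^2\le\lambda\sqrt\ell$. Also $\lambda^2\le\log(e+P)$, so (8) with $k=1$ gives $d\gtrsim\rho^2\lambda^2$.
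- Otherwise take $k=\lfloor\lambda/\sqrt\ell\rfloor\in[1,P/4]$. Then $P/k$ lies between $(P/\lambda)\sqrt\ell$ and twice that value, so $\log\lfloor P/k\rfloor\asymp\log(eP/k)\asymp\ell$. Every term involving $k$ in (7) and (8) is then $\asymp\lambda\sqrt\ell$. ∎

## Appendix C: Selecting the Direction

Here $f$ is a profile, $\Pi$ is an $f$-denoiser, the noise is sub-Gaussian, and $\hat u$ is given by (5).

**Lemma 5.** *For every $x\in\mathbb R^n$, $S\in\mathcal S$ and $k$ with $\lambda_k\ne0$,*
$$\mathbb E\,\|S\|^2\sin^2(\hat u,S)\le C\,\frac{f(|\lambda_k|)+k}{\lambda_k^2},$$
*where $C$ is universal.*

*Proof.* Define $\zeta\ge0$ by
$$\zeta^2=\max_l\Big(\|z_l-\lambda_lS\|^2/C_0^2-1-f(|\lambda_l|)-l\Big)_+.$$
By (4), $\Pr(\zeta^2>t)\le\sum_le^{-l-t}\le e^{-t}$, so $\mathbb E\zeta^2\le1$. For every $l$,
$$\|z_l-\lambda_lS\|\le B_l:=C_0\Big(\sqrt{1+f(|\lambda_l|)}+\sqrt l+\zeta\Big).$$
The rest of the argument is deterministic.

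**Error of one candidate.** The function
$$h(r)=\frac{C_0}{r}\Big(\sqrt{1+f(r/\|S\|)}+\zeta\Big)$$
is nonincreasing. Both $\mathrm{dist}(z_l,\mathbb RS)$ and $\mathrm{dist}(\lambda_lS,\mathbb Rz_l)$ are at most $B_l$. So for $z_l\ne0$,
$$\sin(z_l,S)\le\frac{B_l}{\max\{r_l,\ |\lambda_l|\,\|S\|\}}\le h(r_l)+\pi_l.\tag{9}$$
The second inequality uses monotonicity of $f$ when $|\lambda_l|\|S\|\le r_l$, and monotonicity of $(1+f(\lambda))/\lambda^2$ otherwise.

**Error of the selected candidate.** Taking $l=i$ in the definition of $G(i)$ shows that $G(i)\ge\pi_i$. If $r_l\ge r_i$, then
$$\sin(z_i,z_l)\le G(i)+\pi_l\le G(i)+G(l).$$
Thus $\sin(z_{\hat k},z_k)\le2G(k)$ whenever $z_k\neq0$. By (9) and the monotonicity of $h$, we have $G(k)\le2h(r_k)+3\pi_k$. Therefore
$$\sin(\hat u,S)\le7\big(h(r_k)+\pi_k\big).$$

**Conclusion.** Put $s=|\lambda_k|\|S\|$. If $B_k<s/2$, then $r_k\ge s/2$ and $h(r_k)+\pi_k\le2B_k/s$. If $B_k\ge s/2$, then $\sin(\hat u,S)\le1\le2B_k/s$. In both cases $\|S\|\sin(\hat u,S)\le14B_k/|\lambda_k|$. Square and take expectations. ∎

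Fix $\delta>0$. For $a\ne0$ define
$$j(a)=\min\{j\in\mathbb Z_{\ge0}:f(2^j|a|/\delta)\le4^j\},\qquad\lambda_*(a)=2^{j(a)-1}|a|/\delta.$$
The index $j(a)$ is nondecreasing in $|a|$ and is at most $J=\lceil\log_4P\rceil$.

**Lemma 6.** *(a) If $\Lambda\ge0$ and $a^2(1+f(\Lambda))\le\delta^2\Lambda^2$, then $\Lambda\ge\lambda_*(a)$.*

*(b) If some pilot of index $k\le2j(a)+2$ has $|\lambda_k|\ge\gamma\lambda_*(a)$ with $0<\gamma\le1$, then $\mathbb E\,\mathrm{Dir}\le C\delta^2/\gamma^2$.*

*Proof.* Write $j=j(a)$ and $\lambda_*=\lambda_*(a)$.

(a) The hypothesis gives $\Lambda\ge|a|/\delta$, which settles $j=0$. If $j\ge1$, minimality gives $f(\lambda_*)>4^{j-1}$. Hence
$$f(\lambda_*)/\lambda_*^2>\delta^2/a^2\ge f(\Lambda)/\Lambda^2,$$
and so $\Lambda>\lambda_*$.

(b) We have $f(\lambda_*)\le4^j$ and $k\le2\cdot4^j$. By (1),
$$a^2\,\frac{f(|\lambda_k|)+k}{\lambda_k^2}\le\frac{3\cdot4^ja^2}{\gamma^2\lambda_*^2}=\frac{12\delta^2}{\gamma^2}.$$
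Apply Lemma 5. ∎

## Appendix D: Proof of Theorem 1

The lower bound holds because restricting a class cannot raise its minimax risk. For the upper bound we may assume that $R_{\rm lev}$ and $R_{\rm sh}$ are finite.

**Step 1: the direction.** We show that for every convex $\mathcal L$ there is an estimator $\hat u$, always the direction of an element of $\mathcal S$, with
$$\sup_{\mathcal L\times\mathcal S}\mathbb E\,\mathrm{Dir}\le C^2R_{\rm sh}.\tag{10}$$

Let $D$ be the diameter of $\mathcal S$. If $\hat u$ is the direction of $\hat S\in\mathcal S$, then
$$\mathrm{Dir}\le a^2\|S-\hat S\|^2\le a^2D^2.$$
By convexity, $\mathcal S$ contains two points at distance $\min\{D,1/\|x\|\}$. Lemma 1 gives
$$R_{\rm sh}\ge\frac{a^2}{25}\min\{D^2,\|x\|^{-2}\}\qquad\text{for all }(x,a)\in\mathcal L.\tag{11}$$
If $R_{\rm sh}=0$, then $aD=0$ throughout $\mathcal L$ and (10) is trivial. Otherwise put $\delta^2=26R_{\rm sh}$ and $f=d$, and use the denoiser of Lemma 3. The sign convention in Section 3.2 makes $\hat u$ the direction of an element of $\mathcal S$.

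Levels with $|a|D\le\delta$ have $\mathrm{Dir}\le\delta^2$. For the other Levels, (11) gives $a^2\le25R_{\rm sh}\|x\|^2$, and (2) gives $a^2d(\|x\|)\le R_{\rm sh}\|x\|^2$. Adding the two and applying Lemma 6(a), we obtain $\|x\|\ge\lambda_*(a)$.

For $0\le j\le J$ and each sign, define
$$\mathcal K_j^\pm=\big\{x/|a|:\ (x,a)\in\mathcal L,\ \pm aD>\delta,\ j(a)=j\big\}.$$
The conditions restrict $a$ to an interval on one side of zero. The perspective map $(x,a)\mapsto x/|a|$ preserves convexity there, so $\mathcal K_j^\pm$ is convex. All its points have norm at least $2^{j-1}/\delta$.

Let $y_0$ be the point of its closure nearest the origin, and put $v_j^\pm=y_0/\|y_0\|$. Then
$$\langle v_j^\pm,y\rangle\ge\|y_0\|\ge2^{j-1}/\delta\qquad\text{for all }y\in\mathcal K_j^\pm.$$
If the set is empty, take any unit vector. List the pilots as $v_0^+,v_0^-,v_1^+,v_1^-,\dots$. Every Level with $|a|D>\delta$ then has a pilot of index $k\le2j(a)+2$ with $\lambda_k\ge\lambda_*(a)$. Lemma 6(b) proves (10).

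**Step 2: splitting the data.** Fix $\epsilon\in(0,1)$ and draw an independent standard Gaussian matrix $W$. Put
$$M'=\sqrt\epsilon\,M+\sqrt{1-\epsilon}\,W,\qquad M''=\sqrt{1-\epsilon}\,M-\sqrt\epsilon\,W.$$
These matrices are independent, and each has standard Gaussian noise.

The matrix $M'$ follows the model with the convex Level class $\{(\sqrt\epsilon x,a):(x,a)\in\mathcal L\}$. By (2) and the monotonicity of $d$, the known-Level risk of this class is at most $R_{\rm sh}/\epsilon$. (Levels with $x=0$ are unchanged.) Step 1 applied to $M'$ gives $\hat u$ with $\mathbb E\,\mathrm{Dir}\le C^2R_{\rm sh}/\epsilon$.

**Step 3: the scalar forecast.** Let $S_*\in\mathcal S$ have the largest norm, $s$. When the Shape is known to be $S_*$, the statistic $M^\top S_*/s\sim N(sx,I_n)$ is sufficient. Projecting a forecast onto $\mathbb RS_*$ cannot raise its loss. So for each $\gamma>0$ there is a function $T_*:\mathbb R^n\to\mathbb R$ such that, with $\xi\sim N(0,I_n)$,
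$$\mathbb E\big(T_*(sx+\xi)-sa\big)^2\le R_{\rm lev}+\gamma\qquad\text{for all }(x,a)\in\mathcal L.\tag{12}$$

Return to an unknown $S\in\mathcal S$ and condition on $M'$. The vectors $\hat u$ and $S$ have nonnegative entries, so
$$t:=\sqrt{1-\epsilon}\,\langle\hat u,S\rangle/s\in[0,1].$$
We have $M''^\top\hat u\sim N(stx,I_n)$. Moreover $(tx,ta)\in\mathcal L$, because $\mathcal L$ is convex and contains $0$. Set $T=T_*(M''^\top\hat u)/\sqrt{1-\epsilon}$. By (12),
$$\mathbb E\big[(T-a\langle\hat u,S\rangle)^2\mid M'\big]\le\frac{R_{\rm lev}+\gamma}{1-\epsilon}.$$

Insert both bounds into (3) and let $\gamma\to0$:
$$R\le\frac{R_{\rm lev}}{1-\epsilon}+\frac{C^2R_{\rm sh}}\epsilon.$$
The infimum over $\epsilon\in(0,1)$ is $(\sqrt{R_{\rm lev}}+C\sqrt{R_{\rm sh}})^2$. ∎

## Appendix E: Proof of Theorem 2

Constants in this appendix depend only on $\beta$. The cycle at *lag* $l\in\{1,\dots,n\}$ has Level $L(1-l/n)$.

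### E.1 Lower Bounds

Let $\psi(y)=e^{-y/(1-y)}$ on $[0,1)$ and $\psi=0$ on $[1,\infty)$. For real $m\ge1$ put $g_m(t)=\psi(n(1-t)/m)$. There is $\kappa>0$ such that $hg_m\in\mathcal H(\beta,H)$ whenever $0\le h\le\kappa b_m$. The squares of $g_m$ at the observed cycles sum to at most $m$, and they sum to zero if $m=1$.

**The Level term.** Fix any $S\in\Delta$ with $\|S\|^2=c$. Apply the two-point case of Lemma 1 to the constant Level $L_-$ and an alternative $L_-+hg_m$ or $L_-+h$. In each case take the largest admissible $h$ that keeps the means within distance 1. This gives
$$R(\mathcal L_{L_-,L_+},\{S\})\gtrsim\min\{c(L_+-L_-)^2,Z\},$$
where
$$Z=\max\Big\{cb_1^2,\ \frac1n,\ \max_{1\le m\le n}\min\{cb_m^2,1/m\}\Big\}.$$

We claim that $Z\gtrsim\min_m(cb_m^2+1/m)$. If $cb_1^2\ge1$, use $m=1$. If $cb_n^2\le1/n$, use $m=n$. Otherwise the least $m$ with $cb_m^2\ge1/m$ has $cb_m^2\asymp1/m$. So the risk is $\gtrsim V_{\rm lev}$, even with $S$ known.

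**The Shape term.** Fix a finite $a>0$ in $[L_-,L_+]$. If $m(a)=n$, take $L\equiv a$. Otherwise $a<b_{m(a)+1}\le2^\beta b_{m(a)}$, and we take $L=L_-+(a-L_-)g_{Cm(a)}$. This Level is admissible for a large enough $C\ge2$.

In both cases $L(1)=a$ and $0<\|x\|\lesssim\Lambda_a$. By (2), (1) and Lemma 4,
$$R\ge\frac{a^2d(\|x\|)}{\|x\|^2}\gtrsim\frac{a^2\varphi(\Lambda_a)}{\Lambda_a^2}.$$
Taking the supremum over $a$ gives $R\gtrsim V_{\rm sh}$.

### E.2 Extrapolation Weights

For each $m\in\{1,\dots,n\}$ and each parity, we construct $w_m\ne0$ supported on lags of that parity, such that
$$\|w_m\|^2\lesssim1/m,\qquad|\langle w_m,x\rangle-a|\le C_1b_m\quad\text{for all }L\in\mathcal H(\beta,H).\tag{13}$$
We may assume $C_1\ge1$.

Let $\alpha_1,\dots,\alpha_p$ be the Lagrange weights that extrapolate polynomials of degree less than $p$ from the nodes $1,3,\dots,2p-1$ to $0$. Put $Q=\max\{1,\lfloor m/(4p)\rfloor\}\asymp m$. Let $q$ range over the first $Q$ positive integers of the chosen parity, and define
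$$\langle w_m,x\rangle=\frac1Q\sum_q\sum_{l=1}^p\alpha_l\,L\big(1-(2l-1)q/n\big).$$
Every lag has the parity of $q$ and is at most $4pQ\le\max\{m,4p\}\le n$. Taylor's formula gives the bias bound. For fixed $l$ the lags are distinct, so $\|w_m\|\le\sum_l|\alpha_l|/\sqrt Q$. The entries sum to 1, so $w_m\neq0$.

For known $S$, use the better of two forecasts: the constant $L_-S$, and the forecast in (6) with $\hat u=S/\|S\|$ and the best $w_m$. This has risk $\lesssim V_{\rm lev}$ with $c=\|S\|^2$.

### E.3 Upper Bound for an Unknown Shape

Use $f=\varphi$ and the denoiser of Lemma 4. Let $v_1$ be the unit vector that is constant and positive on the even lags and zero elsewhere. If $L\ge L_-$, then $\lambda_1\ge L_-\sqrt{n/3}$. Put
$$U=\min\Big\{c(L_+-L_-)^2+\frac1n,\ \min_{1\le m\le n}\Big(cb_m^2+\frac1m\Big)\Big\}\le V_{\rm lev}+\frac1n.$$
We first attain risk $\lesssim U+V_{\rm sh}$.

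**Case 1: $U=c(L_+-L_-)^2+1/n$.** Let $w$ average the odd lags, and use $v_1$ as the only pilot. The first two terms of (6) are $\lesssim U$.

If $a\le2(L_+-L_-)$, then $\mathrm{Dir}\le ca^2\le4U$. Otherwise $L_->a/2$, so $\lambda_1^2\gtrsim na^2\gtrsim\Lambda_a^2$. Lemma 5 and (1) then give $\mathbb E\,\mathrm{Dir}\lesssim V_{\rm sh}+1/n$.

**Case 2: $U=cb_{m_*}^2+1/m_*$ for some $m_*$.** Let $w=w_{m_*}$ on the odd lags. By (13), the first two terms of (6) are $\lesssim U$.

Put $\delta^2=C_2(U+V_{\rm sh})$, with $C_2$ chosen below. In addition to $v_1$, use the even-lag pilots
$$v_{j+2}=\frac{w_{m_j}}{\|w_{m_j}\|},\qquad m_j=\min\Big\{n,\Big\lceil\frac{4^j}{8\delta^2}\Big\rceil\Big\},\qquad0\le j\le J.$$

If $|a|\le2C_1b_{m_*}$, then $\mathrm{Dir}\le ca^2\lesssim U$. Otherwise let $m'$ be the largest $m\le n$ with $2C_1b_m\le|a|$. Then $m'\ge m_*$. Also $m(|a|)\lesssim m'$, since either $m'=n$ or $b_{m(|a|)}\le|a|<2C_1b_{m'+1}$.

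Set $\Lambda^2=nL_-^2+m'a^2\gtrsim\Lambda_{|a|}^2$. By (1),
$$\frac{a^2(1+\varphi(\Lambda))}{\Lambda^2}\le\frac1{m_*}+CV_{\rm sh}\le\delta^2$$
once $C_2$ is large enough. Lemma 6(a) gives $\Lambda\ge\lambda_*(a)$. With $j=j(a)$, one of the following therefore holds.

- $nL_-^2\ge\lambda_*(a)^2/2$. Then $\lambda_1\ge\lambda_*(a)/\sqrt6$.
- $m'a^2\ge\lambda_*(a)^2/2$. Then $4^j/(8\delta^2)\le m_j\le m'$. By (13), $|\langle w_{m_j},x\rangle|\ge|a|/2$, and so $|\lambda_{j+2}|\gtrsim|a|\sqrt{m_j}\gtrsim\lambda_*(a)$.

Either way, Lemma 6(b) gives $\mathbb E\,\mathrm{Dir}\lesssim\delta^2$.

When $L_-=0$ and $L_+=\infty$, only Case 2 and its second alternative occur. Neither uses the sign of $L$, so the constraint $L\ge0$ can be dropped.

**Removing the extra $1/n$.** We are done if $V_{\rm lev}+V_{\rm sh}\ge1/(2n)$. Suppose the sum is smaller. Then $V_{\rm lev}=c(L_+-L_-)^2$.

If $L_->0$, evaluate the supremum defining $V_{\rm sh}$ at $a=L_-$. Since $\varphi(\lambda)\ge\min\{\rho^2\lambda^2,1\}$, we get
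$$V_{\rm sh}\ge\tfrac12\min\{\rho^2L_-^2,1/n\}.$$
Hence $\rho^2L_-^2\le2V_{\rm sh}$, and this also holds when $L_-=0$. The constant forecast $L_-\mathbf 1/P$ then has loss at most
$$2c(L_+-L_-)^2+2\rho^2L_-^2\le2V_{\rm lev}+4V_{\rm sh}.$$

**Cost.** There are $O(\log P)$ pilots. Each needs one matrix–vector product and one sort. Rule (5) needs $O(\log^2P)$ inner products in $\mathbb R^P$. ∎

## Appendix F: Proofs for Section 5

### F.1 Corollary 1

For $0<c\le1$ we have
$$\min_{1\le m\le n}\big(c(m/n)^4+1/m\big)\asymp c^{1/5}n^{-4/5}+1/n.$$
This gives the first row. In the other rows $c=1$, so $\rho^2\ge1/2$ and $V_{\rm lev}\asymp n^{-4/5}$.

If $L_->0$, then $m(a)\asymp n$ and $\Lambda_a^2\asymp na^2$ for all $a\ge L_-$. So $V_{\rm sh}\asymp P/n$ when $L_+=\infty$, and $V_{\rm sh}\asymp\varphi(\sqrt n)/n$ when $L_+<\infty$. These are the last two rows.

If $L_-=0$ and $L_+=\infty$, then $V_{\rm sh}=\sup_a\varphi(a\sqrt{m(a)})/m(a)$. The values of $a$ with $m(a)=n$ contribute $P/n$. Those with $m(a)=m<n$ satisfy $a\le4b_m$ and include $a=b_m$. With $y_m=m^{5/2}n^{-2}$, it follows that
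$$V_{\rm sh}\asymp\frac Pn+n^{-4/5}\max_{1\le m\le n}y_m^{-2/5}\varphi(y_m).$$
We have $y^{-2/5}\varphi(y)\lesssim P^{3/5}$ for all $y>0$. If $P\le\sqrt n$, then $m=\lfloor n^{4/5}P^{2/5}\rfloor$ has $y_m\asymp P$ and attains this order. If $P>\sqrt n$, then $P/n\ge P^{3/5}n^{-4/5}$. This gives the second row. ∎

### F.2 Corollary 2

The class is cut out of $\mathcal H(2,H)$ by the linear constraints $L(t)\ge L(t')/2$. It is therefore convex and contains $0$. It lies between $\mathcal L_{1,2}$ and $\mathcal L_{0,\infty}$, so $R_{\rm lev}\asymp n^{-4/5}$ by Theorem 2.

Every member has $\|x\|^2\ge na^2/4$, so (2) gives $R_{\rm sh}\le4P/n$. Large constant Levels and Lemma 4 give $R_{\rm sh}\gtrsim P/n$. Apply Theorem 1. ∎

### F.3 Proposition 2

Consider the scalar problem of estimating $a$ from $N(x,PI_n)$. The Level bound in Appendix E.1, with $c=1$ and noise variance $P$, shows that its minimax risk is $\gtrsim\min\{1,(P/n)^{4/5}\}$. The column sums have exactly this law, which proves (b).

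For (a), let $w^{(j)}$ be the weights that output $j$ places on row $j$ of $M$, and let $\alpha_j$ be its intercept. Choose $j$ to minimize $\|w^{(j)}\|$. The total variance of the forecast is at least $P\|w^{(j)}\|^2$. At $S=e_j$, the bias of output $j$ is $\alpha_j+\langle w^{(j)},x\rangle-a$. So the risk is at least
$$\big(\alpha_j+\langle w^{(j)},x\rangle-a\big)^2+P\|w^{(j)}\|^2,$$
which is the risk of an affine estimator in the scalar problem. ∎

### F.4 Proposition 3

**Nonconvex Levels.** Take $\mathcal S=\Delta$, $n=N+1$ and $h=N^{-1/3}$. Let $\mathcal L$ consist of the pairs
$$x=t(h\omega_1,\dots,h\omega_N,P),\qquad a=tP,\qquad t\in[0,1],\ \omega\in\{\pm1\}^N.$$
Projecting the last column onto $S$ gives $R_{\rm lev}\le1$. By (2), $R_{\rm sh}\le P^3/(Nh^2)\to0$ as $N\to\infty$.

Now take $t=1$ and $\omega$ uniform. The first $N$ columns are independent of the last one. Their $\chi^2$-divergence from pure noise is
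$$\cosh(h^2\|S\|^2)^N-1\le e^{Nh^4/2}-1\to0,$$
uniformly in $S$. For this subproblem we may project forecasts onto $P\Delta$, which makes the loss bounded. Replacing the first $N$ columns by pure noise therefore changes the risk by $o(1)$. Hence $\liminf_{N\to\infty}R\ge d(P)\gtrsim P$, by Lemma 4.

**Nonconvex Shapes.** Take $n=1$ and $\mathcal L=\{(a,a):a\in\mathbb R\}$, so that $R_{\rm lev}\le1$. For $k=1,\dots,N$, let $u_k$ be a nonnegative unit vector that is constant on $k^2$ coordinates and zero elsewhere. Choose the supports to be disjoint and to avoid coordinate 1. Let $\mathcal S$ consist of the Shapes
$$S^{(k)}=\frac{Ne_1+u_k}{N+k}.$$

For $k\ne l$, the first coordinates differ by at least $1/(4N)$, and the remaining parts are within distance $\sqrt2/N$. So
$$\|S^{(k)}-S^{(l)}\|^2\le33\big(S^{(k)}_1-S^{(l)}_1\big)^2.$$
With $a$ known, choose the $l$ for which $aS_1^{(l)}$ is nearest the first observed coordinate. Its error in that coordinate is at most twice the noise, so $R_{\rm sh}\le132$.

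With $a$ unknown, the signals $\tau(Ne_1+u_k)$ with $\tau^2=\frac12\log N$ are all admissible. They lie in a ball of radius $\tau$ and are $\sqrt2\tau$-separated. Lemma 1 gives $R\gtrsim\log N$.

**Levels without zero.** Take $n=1$ and $\mathcal L=[\sqrt P,2\sqrt P]\times\{1\}$. Let $\mathcal S$ be the segment from $e_1$ to $S'=(e_1+\mathbf 1/P)/2$. Then $R_{\rm lev}=0$. Projection onto the line through the segment gives $R_{\rm sh}\le1/P$.

The admissible means $\sqrt P\,e_1$ and $2\sqrt P\,S'$ are at distance 1, while their targets satisfy $\|e_1-S'\|^2\ge1/8$. Lemma 1 gives $R\ge1/200$. ∎
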